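\documentclass[preprint,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}

\begin{document}

\title{Topology and Capacity of Modular Hopfield Networks:\\ The Role of Total Loopiness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the equilibrium storage capacity of weakly linked modular Hopfield networks. Fully connected modules of $k$ neurons are placed on an arbitrary infinite connected vertex-transitive graph of finite degree, and every neuron is linked to $\ell$ neurons of each adjacent module. We assume $1\ll\ell\ll\sqrt k$, a number of patterns $p\ll k/\ln k$, and a temperature $\ll1/\ln k$. Each loopiness coefficient of fixed order then tends to one, but the sum $\LL$ of all the coefficients controls the memory. If $\LL$ is infinite, the retrieval overlap tends to zero whenever $p\to\infty$. If $\LL$ is finite, nearly perfect retrieval has the sharp threshold $p_c\sim\kappa^2\ell^2/(2\ln\ell)$, where $\kappa$ is an explicit isoperimetric constant of the graph. In terms of the neuronal degree $d$, this is a graph-dependent constant times $(d/\LL)^2/\ln(d/\LL)$. On the lattice $\mathbb Z^D$ with $D\ge3$ we have $\kappa=D$, and the overlap drops from one to zero at $p_c$.
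\end{abstract}

\maketitle

A central question in the study of complex networks is which structural quantities govern the collective behavior of a system defined on them. The clustering coefficient \cite{WS}, which counts triangles, is the candidate most often used.

For associative memories \cite{Hopfield}, simulations indicate that clustered wiring performs worse than random wiring of the same degree \cite{MM,Kim}. Zhang and Chen \cite{ZC} attributed this to loops. They introduced loopiness coefficients $L_1,L_2,\dots$ and argued, from a signal-to-noise analysis of transient sequence recall, that loopiness lowers performance and that $L_1$ matters most. The most strongly clustered networks are modular. O'Kane and Treves \cite{OT} found in a mean-field calculation for such networks that global retrieval competes with a ``memory glass'', in which different modules recall different patterns.

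The fully connected Hopfield model has been studied in depth, both by replicas \cite{AGS} and rigorously \cite{McE,Newman,Ali}. For other architectures there is a replica theory \cite{CG}, and there are lower bounds on the number of stable patterns under spectral conditions \cite{KP,LV}. Bovier, Gayrard and Picco \cite{BGP} showed that in the one-dimensional model of long but finite range, the quenched disorder decides which pattern is recalled locally. This is the mechanism of Imry and Ma \cite{IM}. For random-field magnets it destroys order on $\mathbb Z^2$ \cite{AW}, but not on $\mathbb Z^3$ when the disorder is weak enough \cite{BK,DZ,CZLZ}. We know of no published result that gives the asymptotically exact equilibrium capacity of a finite-range Hopfield network.

In this paper we prove such a result for weakly linked modules on every vertex-transitive skeleton, and we express it through the loopiness coefficients. The retrieval proof starts from the idea of Ding and Zhuang \cite{DZ} of transforming the disorder inside a contour. Two further steps are needed. To reach the exact threshold, we treat small domains by their explicit energy and transform the disorder only in large ones. To cover all skeletons, we trim many-colored contours to a family for which a coarse-graining bound in the spirit of Ref.~\cite{FFS} holds.

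The networks are as follows. The \emph{skeleton} $H$ is a fixed infinite connected vertex-transitive graph of finite degree $\Delta$. Each vertex $x$ carries a \emph{module}, a clique of $k$ neurons. Adjacent modules are joined by an arbitrary $\ell$-regular bipartite graph, which may vary from edge to edge. Every neuron thus has degree $d=k-1+\Delta\ell$. We write $B(x,R)$ for balls of $H$, $V(R)$ for their volume, and $\partial A$ for the set of edges of $H$ leaving $A$.

The coefficient $L_n$ of Ref.~\cite{ZC} is the probability that the ends of a path of $n+1$ links are linked. We take the path to be a simple random walk from a given neuron $i$, and call $\LL=\sum_{n\ge1}L_n$ the \emph{total loopiness}. Let $g$ be the expected number of visits of simple random walk on $H$ to its starting point. Then $\LL=\infty$ if $H$ is recurrent, and otherwise
\begin{equation}
\LL=\frac{g\,d}{\Delta\ell}+O(1).\label{loop}
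\end{equation}
Indeed, the walk changes module with probability $\Delta\ell/d$ per step, so it spends an expected time $gd/(\Delta\ell)$ in its initial module. After time zero it spends an expected time at most $(\Delta+1)g/(\Delta\ell)$ at any one neuron. Removing $i$ and adding its $\Delta\ell$ outside neighbors therefore changes the total by $O(1)$.

We store $p$ independent uniform patterns $\xi^\mu_i=\pm1$ by the Hebb rule. The energy of a configuration $s_i=\pm1$ and its overlaps in module $x$ are
\[
E(s)=-\frac1k\sum_{\text{links }ij}J_{ij}s_is_j,\qquad J_{ij}=\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu,\qquad m_x^\mu=\frac1k\,\xi^\mu_x\cdot s_x .
\]
An \emph{equilibrium state} is a joint law of $(\xi,s)$ such that $\xi$ is uniform and the spins in any finite set, given $\xi$ and the other spins, have law proportional to $e^{-\beta E}$. Such a state is stationary under heat-bath dynamics, so a memory that it holds is held forever. Define the \emph{retrieval overlap} and a constant of the skeleton by
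\begin{equation}
m^*=\sup_{\text{states}}\ \inf_x\ \E\,m_x^1,\qquad
\kappa=\inf\frac{|\partial A_1\cup\dots\cup\partial A_r|}{\sqrt{|A_1|}+\dots+\sqrt{|A_r|}} .\label{kappa}
\end{equation}
The last infimum is over all finite families of disjoint nonempty finite sets of vertices. Throughout, $H$ is fixed and
\begin{equation}
k\to\infty,\qquad 1\le\ell=o(\sqrt k),\qquad p=o(k/\ln k),\qquad \beta/\ln k\to\infty .\label{regime}
\end{equation}
The last two conditions are those under which an isolated module recalls without errors.

\begin{theorem}
Assume (\ref{regime}). If $\LL<\infty$ and $\ell\to\infty$, then $\kappa>0$ and the following hold.

(a) If $\limsup\, p\ln p/(\kappa\ell)^2<1$, then $m^*\to1$.

(b) If $\liminf\, p\ln p/(\kappa\ell)^2>1$, then $\limsup m^*<1$. If in addition $H$ is amenable, then $m^*\to0$.

\noindent If instead $\LL=\infty$, the following holds.

(c) If $p\to\infty$, then $m^*\to0$.
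\end{theorem}

Here amenable means that $\inf|\partial\Lambda|/|\Lambda|=0$ over finite sets $\Lambda$. By Eq.~(\ref{loop}), the threshold in (a) and (b) is
\begin{equation}
p_c\sim\frac{\kappa^2\ell^2}{2\ln\ell}\sim\frac12\Bigl(\frac{\kappa g}{\Delta}\Bigr)^2\frac{(d/\LL)^2}{\ln(d/\LL)},\label{law}
\end{equation}
and it always lies inside the range (\ref{regime}).

We begin the proof with a single module. Constants $c,C>0$ may change from line to line and do not depend on $k,\ell,p,\beta$, and $k$ is always large. The \emph{labels} are $\omega=\pm1,\dots,\pm p$, with $\xi^{-\mu}=-\xi^\mu$. Given $s$, let $a(x)$ be the label for which $\xi_x^{a(x)}$ is nearest to $s_x$, and let $u_x$ be the Hamming distance between them. Ties are broken in a fixed order that starts with $+1$. A module is \emph{exact} if $u_x=0$.

A module in state $\xi^{\pm\mu}_x$ has internal energy $-(k-1)/2-h_x^\mu$, where
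\[
h_x^{\pm\mu}=\frac12\sum_{\nu\ne\mu}\Bigl(\frac{(\xi^\mu_x\cdot\xi_x^\nu)^2}{k}-1\Bigr).
\]
Put $h^\mu(A)=\sum_{x\in A}h_x^\mu$. For fixed $\mu$ the summands are independent, centered and uniformly subexponential, with variance $(1-1/k)/2$. Hence
\begin{equation}
\ln\E e^{\lambda h^\mu(A)}\le(1+C|\lambda|)\,\lambda^2p|A|/4\qquad(|\lambda|\le c).\label{mgf}
\end{equation}
The first lemma says that the labels behave like Potts spins with coupling $\ell$ in the random field $h$. Let $\chi(\omega,\omega')=\pm1$ if $\omega'=\pm\omega$, and let $\chi(\omega,\omega')=0$ otherwise.

\begin{lemma}\label{module}
There are variables $X_x\ge1$, depending only on the patterns in $B(x,1)$, such that $\ln\E e^{cX_x}\le C\zeta$ with $\zeta=\ln(2p)+p/\sqrt k$, and such that the following hold.

(i) For every label $\omega$ and every configuration $s'$ outside $x$,
\[
\sum_{s_x:\,a(x)=\omega}e^{-\beta E(s_x,s')+\beta cu_x}\le e^{\beta X_x}e^{-\beta E(\xi_x^\omega,s')} .
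\]

(ii) If $x$ and an adjacent module are in states $\xi^\omega$ and $\xi^{\omega'}$, the energy of the links between them is within $X_x$ of $-\ell\chi(\omega,\omega')$.

Part (i) remains true if some links between modules are deleted.
\end{lemma}

By Jensen's inequality, (i) gives $\langle u_x\rangle\le CX_x$ for every Gibbs average $\langle\cdot\rangle$.

\begin{proof}
Let $\Xi$ be the $p\times k$ pattern matrix of $x$. The standard norm bound \cite{Ver} gives $\Prob(\|\Xi\|^2>1.05k)\le e^{-ck}$ and $\E e^{c\|\Xi\|^2}\le e^{Ck}$. Fix a small $\theta>0$.

\emph{States near a pattern.} We use a union bound, as in Ref.~\cite{Newman}. Flipping $u\le\theta k$ given spins of $\xi^\omega_x$ raises the internal energy by
\[
e=\frac{2u(k-u)}k+\frac2k\sum_{\nu\ne|\omega|}S_\nu S'_\nu ,
\]
where $S_\nu$ and $S'_\nu$ are independent sums of $u$ and $k-u$ signs. We have $\E e^{tS_\nu S'_\nu}\le(1-t^2uk)^{-1/2}$. Take $\lambda=8\ln(\mathrm ek/u)$. Then $\lambda^2u/k\le1/8$ if $\theta$ is small, and $\lambda\le k/(16p)$. Therefore
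\[
\E \exp[\lambda(u-e)]\le\exp(-\lambda u/2+4\lambda^2up/k)\le(\mathrm ek/u)^{-2u}.
\]
There are at most $2p(\mathrm ek/u)^u$ choices of the label and the spins. So the maximum of $u-e$ over all choices exceeds $t\ge0$ with probability at most $e^{-8t}$.

\emph{States far from all patterns.} For a unit vector $w\in\mathbb R^p$ let $Y=\sum_\mu w_\mu\xi_i^\mu$. Then
\[
2(1-\max_\mu w_\mu^2)\le\|Y^2-1\|_2^2\le81\|Y^2-1\|_1^2\le648\,(1-\E|Y|).
\]
The middle step is hypercontractivity for quadratic polynomials, and the last is Cauchy--Schwarz. This is a form of the Friedgut--Kalai--Naor theorem \cite{FKN}.

Put $\gamma=\theta/400$. A $1/k$-net of the unit sphere has $e^{o(k)}$ points. Hence, outside an event of probability $e^{-ck}$, we have $k^{-1}\sum_{i\in x}|w\cdot\xi_i|\le\E|Y|+\gamma$ for all $w$. Apply this to $w=m/|m|$, where $m=(m_x^\mu)_\mu$. If $|m|\ge1-\gamma$, it gives $\E|Y|\ge1-2\gamma$, and so $\max_\mu|m^\mu|>1-2\theta$. Thus $u_x>\theta k$ implies $|m|<1-\gamma$. The internal energy is $(p-k|m|^2)/2$, so it then exceeds that of every pattern by $\gamma k/2\ge\gamma u_x$.

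On the exceptional event we allow the error $k+\|\Xi\|^2$. By Cauchy--Schwarz, this error times the indicator of the event has a bounded exponential moment.

\emph{Outside links.} Let $f_i=k^{-1}\sum_j|J_{ij}|$, summed over the neighbors $j\notin x$ of $i\in x$. Given the other modules, the $f_i$ are independent, with subgaussian norm at most $C\ell\sqrt p/k\le C\sqrt{p/k}$. Flipping $u$ spins changes the energy of the outside links by at most $\gamma u/2+\sum_i(2f_i-\gamma/2)_+$. The last sum has a bounded exponential moment, because $k/p\gg\ln k$.

Altogether, replacing $s_x$ by $\xi_x^{a(x)}$ lowers $E$ by at least $\gamma u_x/2$, minus an error with a bounded exponential moment. Since $\sum_u\binom ku e^{-\beta\gamma u/4}\le2$, part (i) follows.

For (ii), fix $\omega$ and $\omega'$. Each other pattern contributes $k^{-1}y^{\mathsf T}Ay'$, where $A$ is the biadjacency matrix and $y,y'$ are independent sign vectors. At $\pm1$ its moment generating function is at most $\det(1-A^{\mathsf T}A/k^2)^{-1/2}\le e^{\ell/k}$. If $|\omega|=|\omega'|$, the remaining pattern contributes exactly $-\ell\chi$. Otherwise each of the two remaining patterns contributes $\ell/k$ times a sum of $k$ independent signs, and $\ell^2\le k$. Taking the maximum over the $4p^2$ pairs of labels and the $\Delta$ neighbors proves (ii). Let $X_x$ be one plus the sum of all these errors.
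\end{proof}

A \emph{coloring} $b$ assigns a label, also called a color, to each vertex of $H$, and has finite \emph{support} $\{b\ne+1\}$. Its \emph{walls} $\partial b$ are the edges whose ends have different colors. We write $\|b-b'\|$ for Hamming distance.

Define new patterns $\xi^b$ module by module. If $|b(x)|\ne1$, the new pattern $1$ is $\xi_x^{b(x)}$ and the new pattern $|b(x)|$ is $\xi^1_x$. If $b(x)=-1$, pattern $1$ is negated. Nothing else is changed, and $\xi^b$ has the same law as $\xi$.

Let $Z(\xi)$ be the partition function in a finite set $\Lambda$ with $s=\xi^1$ outside, and put $F=\beta^{-1}\ln Z$. Bounded differences would give fluctuations of $F$ of order $\sqrt k$ per module. We need the true order $\sqrt p$.

\begin{lemma}\label{conc}
For colorings $b,b'$ supported in $\Lambda$ and $|\lambda|\le c$,
\[
\ln\E\exp\bigl[\lambda\bigl(F(\xi^b)-F(\xi^{b'})\bigr)\bigr]\le C\lambda^2p\,\|b-b'\| .
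\]
\end{lemma}

\begin{proof}
The arrays $\xi^b$ and $\xi^{b'}$ agree outside a set $I$ of bits, consisting of at most three patterns in each module where $b\ne b'$. Let $\E_I$ average over these bits. By Cauchy--Schwarz it suffices to prove the bound for $F-\E_IF$.

Let $F^{i\nu}$ be $F$ with the bit $\xi_i^\nu$ flipped, so that $|F-F^{i\nu}|\le2d/k\le3$. Put $\Theta=\sum_{(i,\nu)\in I}(F-F^{i\nu})_+^2$. For $|t|\le1$, the logarithmic Sobolev inequality on the cube gives $\mathrm{Ent}_I\,e^{tF}\le C_0t^2\,\E_I[\Theta e^{tF}]$. As in Ref.~\cite{BG}, the variational formula for entropy turns this into
\[
\mathrm{Ent}_I\,e^{tF}\le(t/\lambda)^2\,\E_Ie^{tF}\,\ln\E_Ie^{2C_0\lambda^2\Theta}\qquad(|t|\le|\lambda|).
\]
Herbst's argument then gives $\E_Ie^{\lambda(F-\E_IF)}\le\E_Ie^{2C_0\lambda^2\Theta}$.

We now bound the part $\Theta_x$ of $\Theta$ that comes from module $x$. It is always at most $27k$. Suppose that $\|\Xi\|^2\le1.05k$. Let $T$ flip $s_i$ if $|\sum_{j\in x\setminus i}\xi_j^\nu s_j|\ge3k/4$, and do nothing otherwise. Since $T$ is a bijection, Jensen's inequality gives
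\[
(F-F^{i\nu})_+^2\le\bigl\langle\bigl(E^{i\nu}(Ts)-E(s)\bigr)^2\bigr\rangle .
\]
Let $\mu=|a(x)|$, and let $m^\perp$ be the overlap vector with coordinate $\mu$ set to zero. Comparison with the state $\xi_x^{a(x)}$ gives $k|m^\perp|^2\le C(p+|h_x^\mu|+u_x)$. There are four cases.
\begin{itemize}
\item If $T$ does nothing and $\nu\ne\mu$, the energy difference is at most $2|m^\perp|+C\ell/k$ in absolute value.
\item If $T$ does nothing and $\nu=\mu$, it is at most $3$, and $u_x\ge k/9$.
\item If $T$ flips $s_i$ and $\nu=\mu$, the product $\xi_i^\mu s_i$ is unchanged. The difference is then at most $2|\xi_i\cdot m^\perp|+2f_i+C(p+\ell)/k$.
\item If $T$ flips $s_i$ and $\nu\ne\mu$, then $|m|^2\ge2(0.74)^2>1.05$. This is impossible, since $|m|^2\le\|\Xi\|^2/k$.
\end{itemize}
Summing the squares over $i$ and the at most three values of $\nu$, we obtain
\[
\Theta_x\le C\Bigl(p+\max_\mu|h_x^\mu|+X_x+\sum_{i\in x}f_i^2+k\mathbf 1_{\|\Xi\|^2>1.05k}\Bigr).
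\]
The right side depends only on the patterns in $B(x,1)$. Its exponential moment at a small constant is at most $e^{Cp}$. Split the modules into boundedly many classes within which these variables are independent. H\"older's and Jensen's inequalities then finish the proof.
\end{proof}

The next lemma shows that the best pattern on a finite set gains as much as in the random energy model \cite{Der}.

\begin{lemma}\label{rem}
If $p\to\infty$ and $A$ is a fixed nonempty finite set, then $\max_\mu h^\mu(A)\ge(1-o(1))\sqrt{|A|\,p\ln p}$ with probability tending to one.
\end{lemma}

\begin{proof}
Condition on a set $T$ of $\lfloor p/\ln p\rfloor$ patterns, and restrict $\mu$ to $T$. By Bernstein's inequality, with probability tending to one the terms $\nu\in T$ contribute $O(\sqrt p)$ to every $h^\mu(A)$. The terms $\nu\notin T$ are conditionally independent vectors in $\mathbb R^T$, with covariance $\sum_{x\in A}[(\xi_x^\mu\cdot\xi_x^{\mu'})^2-k]/(2k^2)$. With probability tending to one, this is $|A|/2+o(1)$ on the diagonal and uniformly $o(1)$ off it.

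We use Proposition 2.1 of Ref.~\cite{CCK}. Consider $N$ independent centered vectors of dimension at most $N$, whose coordinates are uniformly subexponential with variances bounded below. The distribution function of the largest coordinate of their sum is then within $C(N^{-1}\ln^7N)^{1/6}$ of that for the Gaussian vector with the same covariance. Slepian's inequality gives the claim for the Gaussian vector.
\end{proof}

We now turn to the geometry, and use two known facts. First, either $V(R)/R^D\to\infty$ for every $D$, or $V(R)\asymp R^D$ for an integer $D$. The graph $H$ is recurrent exactly when the second alternative holds with $D\le2$ \cite{Woess}. Second, an amenable $H$ obeys the mass-transport principle: $\sum_yf(x,y)=\sum_yf(y,x)$ for every $f\ge0$ that is invariant under automorphisms \cite{LP}.

Let $\gamma_x^R$ be a uniformly chosen geodesic from $x$ to a uniform point of $B(x,R)$. For amenable $H$, mass transport gives
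\begin{equation}
\sum_x\Prob(e\in\gamma_x^R)\le2R\qquad\text{for every edge }e .\label{load}
\end{equation}
As in Ref.~\cite{CSC}, it follows that $|A|\le4R|\partial A|$ whenever $V(R)\ge2|A|$. Thus every transient $H$, amenable or not, satisfies
\begin{equation}
|\partial A|\ge c|A|^{2/3}.\label{iso}
\end{equation}
In particular $\kappa>0$.

Counting cutsets, which suffices for percolation on these graphs \cite{DGRSY,EST}, does not suffice here. On a graph of fast growth, a contour can reach rare favorable regions through thin tubes. We therefore cut such parts off, and allow a small fraction of artificial walls.

Given a coloring $a$, call an edge of $\partial b$ \emph{faithful} if $b=a$ at both of its ends. Call a finite set $\Lambda$ a \emph{hull} if no finite superset has fewer boundary edges. Every finite set is contained in a hull.

\begin{proposition}
Let $H$ be transient, $o$ a vertex, $0<\delta<1$, and $q=2p$ the number of colors. There are families $\BB_n$, $n\ge1$, of colorings with $|\partial b|=n$ that have the following properties. The constants depend only on $H$ and $\delta$, and $C_R$ also on $R$.

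(i) Let $a$ be supported in a hull $\Lambda$, with $a(o)\ne+1$. Then some $\BB_n$ contains a coloring supported in $\Lambda$ with at most $\delta n$ unfaithful walls.

(ii) For $R\ge1$, the family $\BB_n$ is covered by $\exp(CnR^{-3/2}\ln q)$ Hamming balls of radius $CRn$.

(iii) For $R\ge1$, the number of different sets $\partial b$ with $b\in\BB_n$ is at most $\exp(CnR^{-3/2}\ln q+C_Rn)$.
\end{proposition}

\begin{proof}
If $H$ is not amenable, let $\BB_n$ consist of the colorings with $n$ walls whose support is connected and contains $o$. These supports have at most $Cn$ vertices, and there are at most $C^n$ of them. This gives (ii) and (iii). For (i), keep $a$ on the component of $o$ in its support and color the rest $+1$.

Now let $H$ be amenable. Put $\rho_0=1$, and for $j\ge1$ put
\begin{gather*}
v_j=2^{2^j},\qquad t_j=\min\{R:V(R)\ge2v_j\},\qquad \eta_j=\frac{\delta2^{-j}}{4\Delta t_j},\\
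w_j=4\rho_{j-1},\qquad r_j=4w_j\lceil2^j/\eta_j\rceil,\qquad\rho_j=100r_j .
\end{gather*}
Then $\rho_j\le C4^jt_j\rho_{j-1}$. For polynomial growth this gives $\ln V(2\rho_j)\le C2^j$. For faster growth we have $\ln t_j=o(2^j)$, so that $\ln V(2\rho_j)\le C\rho_j=v_j^{o(1)}$. In both cases
\begin{equation}
\ln V(2\rho_{j+1})\le Cv_j^{1/20}.\label{vol}
\end{equation}
Call $b$ \emph{thick} if, for every $j\ge1$, every $x\notin B(o,\rho_j)$ and every $\omega\ne b(x)$, the ball $B(x,\rho_j)$ contains at least $v_j$ vertices not colored $\omega$. Let $\BB_n$ be the family of thick colorings with $n$ walls.

\emph{Step 1: the induction for (i).} Starting from $b_0=a$, we construct colorings $b_j$ supported in $\Lambda$, with $b_j(o)\ne+1$. We also construct successively coarser partitions $\mathcal P_j$ of $H$, starting from single vertices. We maintain two properties.

(A) For $1\le i\le j$, each cell of $\mathcal P_i$ has diameter at most $\rho_i$. For each $\omega$, the number of its vertices with $b_j\ne\omega$ is zero or at least $v_i$.

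(B) Each unfaithful wall of $b_j$ distributes a unit mass over walls of $b_j$ within distance $\rho_j$ of it. No wall receives more than $\delta(1-2^{-j})$ in total.

At stage $j$ we drop the index $j$ from $v,t,\eta,w,r$, and write $\rho'=\rho_{j-1}$. Unless stated otherwise, colors refer to $b_{j-1}$ and cells to $\mathcal P_{j-1}$. We shall only paint whole cells, each in a single color. This preserves (A) for $i<j$, because cells of $\mathcal P_i$ have at least $v_i$ vertices.

An \emph{$\omega$-witness} is a set of at least $v$ vertices, of diameter at most $2r$, none of which has color $\omega$. A vertex $x$ is \emph{$\omega$-thin} if its color is not $\omega$ and it lies in no $\omega$-witness. In that case fewer than $v$ vertices of $B(x,r)$ have a color other than $\omega$. Since $r/2\ge t$, thin vertices within distance $r/2$ of each other have the same $\omega$.

If a thin vertex has color $+1$, at least half of its $t$-ball lies in the support. The number of such vertices is therefore at most twice the size of the support.

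No vertex $x\notin\Lambda$ is thin. To see this, let $U_s=B(x,s)\setminus\Lambda$. Since $\Lambda$ is a hull, at least half of $\partial U_s$ leads to $U_{s+1}\setminus U_s$. While $|U_s|\le v$, this gives $|U_{s+1}|\ge(1+1/(8\Delta t))|U_s|$. Hence $|U_r|\ge v$, and $U_r$ is an $\omega$-witness for every $\omega\ne+1$.

\emph{Step 2: trimming.} We use ball growing \cite{Awe}. Let $x$ be $\omega$-thin, and let $Y\ni x$ be a set of vertices not colored $\omega$. Let $K_s$ be the set reached from $x$ by at most $s$ jumps of length at most $w$ within $Y$. As $Y\cap B(x,r)$ has fewer than $v$ vertices, there is $s\ge1$ with $(s+1)w\le r/2$ and $|K_{s+1}|\le(1+\eta)|K_{s-1}|$. We call $K=K_s$ the \emph{piece} grown from $x$ in $Y$. Its \emph{shell} is $K_{s+1}\setminus K_{s-1}$, which has at most $\eta|K|$ vertices.

If $o$ is $(+1)$-thin, this is the \emph{last stage}. Grow a piece from $o$ in the support, and paint $+1$ every cell that misses it.

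Otherwise, call an $\omega$-thin vertex a \emph{seed} if it is within distance $w$ of an $\omega$-witness. While some seed is not covered by a piece, grow a piece from it in the set of uncovered $\omega$-thin vertices. Then, for each $\omega$, paint $\omega$ every cell whose vertices of other colors form a nonempty set of uncovered $\omega$-thin vertices. The vertex $o$ does not receive the color $+1$, and the support at most triples. Since $v_j$ grows faster than $3^j$, a last stage does occur.

Let $D$ be the set of vertices whose color changes. We claim the following.

($*$) Suppose that $z\in D$ receives the color $\omega$. Then every $y\notin D$ within distance $\rho'+2$ of $z$ and not colored $\omega$ lies in a shell.

At the last stage, the cell of $y$ meets $K_s$, so $y\in K_{s+1}$. Also $z\notin K_s$, so $y\notin K_{s-1}$.

At any other stage, $z$ is not a seed, and the cell of $y$ lies within distance $w$ of $z$. So all vertices of that cell not colored $\omega$ are $\omega$-thin. One of them, $y'$, is covered, since the cell was not painted. If $y$ is covered, it lies in $K_s\setminus K_{s-1}$ for its own piece, because $z$ stayed uncovered. If $y$ is uncovered, it lies in $K_{s+1}\setminus K_s$ for the piece of $y'$. This proves ($*$).

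\emph{Step 3: property (B).} Let $e$ be a wall of $b_j$ that touches no shell. Then no $z\in D$ is within distance $\rho'+1$ of $e$. Otherwise one end of $e$ would have a new color different from that of $z$. That end is not in $D$, since nearby vertices of $D$ receive the same color, and this contradicts ($*$). So if $e$ is unfaithful, it can keep its old distribution of mass.

At most $\Delta\eta|K|$ edges touch the shell of a piece $K$ grown from an $\omega$-thin vertex. Each unfaithful wall among them distributes its mass as follows. Choose $x\in K$ uniformly, condition $\gamma_x^t$ to end at a vertex of color $\omega$, and take the first wall of $b_j$ on the path. Such a wall exists, because $x$ and the vertices of color $\omega$ in $B(x,t)$ keep their colors. The conditioning event has probability at least $1/2$, and the pieces are disjoint. By Eq.~(\ref{load}), each wall receives new mass at most $4\Delta\eta t=\delta2^{-j}$. This proves (B).

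\emph{Step 4: the next partition.} Suppose that the stage is not the last. We first show that if $b_j(x)\ne\omega$, then $B(x,3r)$ contains $v$ vertices with $b_j\ne\omega$. No vertex of an $\omega$-witness is painted $\omega$, so it is enough to find an $\omega$-witness in that ball.
\begin{itemize}
\item If $x\in D$, take the vertices of $B(x,t)$ that had the color $b_j(x)$.
\item If $x\notin D$ is not $\omega$-thin, take a witness containing $x$.
\item If $x\notin D$ is $\omega$-thin, its cell meets an $\omega$-witness or a piece of $\omega$-thin vertices. Every vertex of such a piece is within $r/2$ of an $\omega$-witness.
\end{itemize}
Consequently, if $z$ is an end of a wall of $b_j$, then for every $\omega$ the ball $B(z,4r)$ contains $v$ vertices with $b_j\ne\omega$.

Let $N_1$ be a maximal set of such ends at mutual distances greater than $10r$. Let $N_2$ be a maximal set with the same separation among the vertices farther than $30r$ from $N_1$. Pick one vertex in each old cell. Assign the cell to the point of $N_2$ nearest to that vertex if there is one within $10r$, and otherwise to the nearest point of $N_1$.

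The union of the cells assigned to a center $z$ contains $B(z,4r)$ and has diameter at most $62r$. If $z\in N_2$, the union has a single color, because all walls are farther than $20r$ from $z$. These unions form a partition $\mathcal P_j$ satisfying (A).

Let $J$ be the last stage. By (B), at most a fraction $\delta$ of the walls of $b_J$ are unfaithful. Thickness for $j<J$ follows from (A). For $j\ge J$ it holds because the support lies in $B(o,r_J)$ and has fewer than $v_J$ vertices. This proves (i).

\emph{Step 5: locating differences.} Fix an integer $R\ge1$, put $m=32Rn$, and fix a coloring $b'$ with at most $n$ walls. Consider $b\in\BB_n$ for which $D=\{b\ne b'\}$ has at most $m$ vertices. Let $Y$ consist of $o$ and the ends of the walls of $b'$.

If $x\in D$ is farther than $\rho_i$ from $Y$, then $b'$ is constant on $B(x,\rho_i)$. By thickness, this ball contains $v_i$ vertices of $D$. So a maximal set $N_i$ of such vertices $x$ at mutual distances greater than $2\rho_i$ has at most $m/v_i$ elements. The $2\rho_i$-neighborhood $Q_i$ of $Y\cup N_i$ contains $D$, and $|Q_i|\le2mV(2\rho_i)$.

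We have $N_i\subset Q_{i+1}$, and $N_i$ is empty for large $i$. Let $j\ge1$ be the first index with $v_j\ge R^4$, so that $v_j\le4R^8$. Choose the sets $N_i$ in decreasing order of $i$. By Eq.~(\ref{vol}), the logarithm of the number of possible sets $Q_j$ is at most
\[
\sum_{i\ge j}\frac m{v_i}\ln\bigl(2\mathrm e\,v_iV(2\rho_{i+1})\bigr)\le Cmv_j^{-3/4}\le CnR^{-2}.
\]

\emph{Step 6: sampling.} Give the vertices independent uniform marks in $[0,1]$. Let $\phi(x)$ be the vertex of $B(x,R)$ with the smallest mark, and let $\Sigma$ be the range of $\phi$. With $V=V(R)$, a given vertex lies in $\Sigma$ with probability at most
\[
\min_{0\le u\le1}\,[u+V(1-u)^{V-1}]\le\vartheta:=\min\{1,CR^{-3}\ln(2R)\}.
\]
By Eq.~(\ref{load}) and Markov's inequality, each $b$ as in Step 5 satisfies both $\|b-b\circ\phi\|\le8Rn$ and $|D\cap\Sigma|\le4m\vartheta$ with probability at least $1/2$.

Take any collection of such colorings at mutual distances greater than $16Rn$. For some choice of marks, at least half of them satisfy both bounds. These have distinct restrictions to $\Sigma$. A restriction is specified by $Q_j$, a subset of $Q_j$ of size at most $4m\vartheta$, and the colors on that subset. So the logarithm of the size of the collection is at most
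\[
\ln2+CnR^{-2}+Cm\vartheta\,(R^{2/5}+\ln q)\le CnR^{-3/2}\ln q\qquad(R\le C\sqrt n).
\]
This bounds the number of balls of radius $16Rn$, centered in $\BB_n$, needed to cover the part of $\BB_n$ within $32Rn$ of $b'$.

By Eq.~(\ref{iso}), all of $\BB_n$ is within $Cn^{3/2}$ of the constant coloring. Starting from that ball and halving $R$ repeatedly gives (ii). For (iii), specify a center $b'$ and the set $Q_j$. Then $\partial b$ is a subset of the walls of $b'$ and the edges touching $Q_j$, of which there are at most $C_Rn$.
\end{proof}

We can now prove the three parts of the theorem.

\begin{proof}[Proof of (a)]
Choose $0<\varepsilon<1$ and $\bar p\ge p$ with $\sqrt{\bar p\ln\bar p}=(1-\varepsilon)\kappa\ell$. Then $\bar p\to\infty$ and $\zeta=o(\sqrt{\bar p})$. Fix a hull $\Lambda$, the boundary condition $\xi^1$, and $o\in\Lambda$. Apply the proposition with $\delta=\varepsilon/12$, and keep only the colorings supported in $\Lambda$. All estimates below are uniform in $\Lambda$ and $o$.

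Let $M$ be a large constant. The \emph{domains} of $b\in\BB_n$ are the components of $H$ with $\partial b$ deleted. Let $U$ be the union of the domains with fewer than $M$ vertices. Let $W$ consist of $U$ and the ends of the walls. Both sets depend only on $\partial b$. Let $b^\circ$ equal $+1$ on $U$ and $b$ elsewhere.

By Eq.~(\ref{iso}), $|U|\le CM^{1/3}n$, and there are at most $CM^{-2/3}n$ other finite domains. There are at most $2n$ finite domains in all, so part (iii) of the proposition gives $\ln|\BB_n|\le Cn\ln\bar p$.

\emph{Large domains.} Put $R_i=2^iM^{1/3}$. By (iii), the family of colorings $b^\circ$ has at most $\exp(CnR_0^{-3/2}\ln\bar p)$ members. By (ii), it has a $CR_in$-net of size $\exp(CnR_i^{-3/2}\ln\bar p)$. Here $C$ does not depend on $M$.

Join each nonconstant $b^\circ$ through these nets to the constant coloring. Only scales $R_i\le C\sqrt n$ are needed. Apply Lemma~\ref{conc} with $\lambda$ a large constant times $R_i^{-5/4}\sqrt{\ln\bar p/\bar p}$. It shows that all increments of $F$ at scale $R_i$ are at most $CnR_i^{-1/4}\sqrt{\bar p\ln\bar p}$, except with probability $\exp(-cn^{1/4}\ln\bar p)$. The increments sum to at most $CM^{-1/12}\ell n$. So we can fix $M$ such that, with probability tending to one,
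\begin{equation}
F(\xi^{b^\circ})-F(\xi)\le\varepsilon\ell n/4\qquad\text{for all $n$ and all }b\in\BB_n .\label{good1}
\end{equation}

\emph{Small domains.} Put
\[
Y_x=\max_{A,\mu}\Bigl(h^\mu(A)-\sqrt{|A|\,\bar p\ln\bar p}\Bigr)_+,\qquad S_x=Y_x+|h_x^1|+(\Delta+1)X_x,
\]
where $A$ runs over the connected sets containing $x$ with fewer than $M$ vertices. In Eq.~(\ref{mgf}) take $\lambda=2\lambda_*/\sqrt{|A|}$, with $\lambda_*=\sqrt{\ln\bar p/\bar p}$. Each difference in the definition of $Y_x$ then has exponential moment at most $\bar p^{-1+o(1)}$. Hence $\E\exp(\lambda_*Y_x/\sqrt M)\le\bar p^{\,o(1)}$.

The $S_x$ have a finite range of dependence. For small fixed $\gamma>0$, H\"older's inequality therefore gives
\[
\ln\E\exp\Bigl(\gamma\lambda_*\sum_{x\in W}S_x\Bigr)\le C_M(\gamma^2+o(1))\,n\ln\bar p .
\]
Since $\lambda_*\ell\ge\kappa^{-1}\ln\bar p$, a small enough $\gamma$ yields $\Prob(\sum_WS_x>\varepsilon\ell n/8)\le\bar p^{\,-c_Mn}$. By (iii) with $R$ large, there are at most $\bar p^{\,c_Mn/2}$ sets $W$.

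For each $b$, Lemma~\ref{module} and H\"older's inequality also show that $\Delta\sum_WX_x(\xi^{b^\circ})$ exceeds $\varepsilon\ell n/8$ with probability at most $e^{-c\ell n}$. This is enough for a union bound over $\BB_n$. Thus, with probability tending to one,
\begin{equation}
\sum_{x\in W}\bigl(S_x(\xi)+\Delta X_x(\xi^{b^\circ})\bigr)\le\varepsilon\ell n/4\qquad\text{for all $n$ and all }b\in\BB_n .\label{good2}
\end{equation}

\emph{Erasing the walls.} Fix $\xi$ satisfying (\ref{good1}) and (\ref{good2}), and fix $b\in\BB_n$. Consider the configurations whose labels $a$ leave at most $\delta n$ walls of $b$ unfaithful. This condition involves only the labels in $W$. By Lemma~\ref{module}(i), we may make the modules of $W$ exact, at the cost of a factor $\exp(\beta\sum_WX_x)$ in the total weight.

Now replace $\xi$ by $\xi^{b^\circ}$, set $s=\xi^1$ on $U$, and keep all other spins. The boundary condition is unchanged, and the map on spins is at most $(2p)^{|U|}$-to-one. Within a domain outside $U$, the patterns undergo one common signed permutation, so no energy changes there. It remains to consider the walls and the small domains.

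Let $N\ge n$ count the walls of $b$ together with the walls of $a$ inside the small domains. Every faithful wall of $b$, and every edge inside a small domain, now joins two modules in the new pattern $1$. Up to the errors in Lemma~\ref{module}(ii), the link energy therefore falls by at least $\ell$ on each of the $N$ counted edges, apart from the unfaithful walls. On those it rises by at most $2\ell$. The total fall is at least $\ell(N-3\delta n)$.

The $N$ edges cut $U$ into connected sets $A$ with fewer than $M$ vertices, on each of which $a$ is constant. By Eq.~(\ref{kappa}), $\sum_A\sqrt{|A|}\le N/\kappa$. So the internal energy rises by
\[
\sum_{x\in U}\bigl(h_x^{a(x)}-h_x^1\bigr)\le(1-\varepsilon)\ell N+\sum_{x\in U}\bigl(Y_x+|h^1_x|\bigr).
\]
We have $\ell(N-3\delta n)-(1-\varepsilon)\ell N\ge3\varepsilon\ell n/4$, and all the errors are covered by (\ref{good2}). The configurations considered therefore have total weight at most
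\[
(2p)^{|U|}e^{-\beta\varepsilon\ell n/2}Z(\xi^{b^\circ})\le(2p)^{|U|}e^{-\beta\varepsilon\ell n/4}Z(\xi).
\]
By part (i) of the proposition, the Gibbs probability of $a(o)\ne+1$ is at most
\[
\sum_{n\ge1}\exp\bigl(C_Mn\ln\bar p-\beta\varepsilon\ell n/4\bigr)=o(1).
\]
Also $\E\langle u_o\rangle\le C\zeta=o(k)$. Hence $\E\langle m_o^1\rangle\ge1-o(1)$, uniformly in $o$ and $\Lambda$. Let the hulls exhaust $H$ and take a weak limit of the joint laws. The interaction has finite range, so the limit is an equilibrium state, and it satisfies the same bound at every module.
\end{proof}

\begin{proof}[Proof of (b)]
Choose $\varepsilon>0$ with $\sqrt{p\ln p}\ge(1+3\varepsilon)\kappa\ell$. Choose disjoint sets $A_1,\dots,A_r$ such that $\Gamma=\bigcup_i\partial A_i$ satisfies $|\Gamma|\le(1+\varepsilon)\kappa\sum_i\sqrt{|A_i|}$, and let $A$ be their union. In any equilibrium state put $S=\{x:a(x)=+1\}$, and let $\Gamma_S$ be the set of edges of $\Gamma$ with both ends in $S$. We claim that, with probability $1-o(1)$,
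\begin{equation}
(1+2\varepsilon)\kappa\sum_i\sqrt{|A_i\cap S|}\le|\Gamma_S| .\label{stable}
\end{equation}

Suppose that (\ref{stable}) fails. Make $A$ and its neighbors exact, using Lemma~\ref{module}(i). Then put each nonempty set $A_i\cap S$ into the pattern that maximizes $h^\mu(A_i\cap S)$, with independent random signs.

Consider the link energy averaged over these signs, up to the errors of Lemma~\ref{module}(ii). It rises by $\ell$ on each edge of $\Gamma_S$, and it does not rise on any other edge. By Lemma~\ref{rem}, applied to all subsets of $A$, the internal energy falls by at least $(1-o(1))\sqrt{p\ln p}\sum_i\sqrt{|A_i\cap S|}$. Here we used that, with probability tending to one, the finitely many variables $|h_x^1|$ and $X_x$ involved are $o(\sqrt{p\ln p})$. So some choice of signs lowers the energy by $c\sqrt{p\ln p}$. The change is at most $(2p)^{|A|}$-to-one, and the claim follows. It is uniform over states and over images of the sets $A_i$ under automorphisms.

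Let $\varrho(x)=\Prob(x\in S)$. Distinct patterns are nearly orthogonal and $\E u_x=o(k)$, so $\E m_x^1\le\varrho(x)+o(1)$. Inequality (\ref{stable}) excludes $A\subset S$. Hence $m^*\le1-1/|A|+o(1)$.

Now let $H$ be amenable, and pick one end $e^-$ of each $e\in\Gamma$. Since $\sqrt{|A_i\cap S|}\ge|A_i\cap S|/\sqrt{|A_i|}$, every automorphism $\psi$ satisfies
\[
(1+2\varepsilon)\kappa\sum_i\sum_{x\in A_i}\frac{\varrho(\psi x)}{\sqrt{|A_i|}}\le\sum_{e\in\Gamma}\varrho(\psi e^-)+o(1).
\]
Average this with respect to Haar measure on the automorphisms that send a fixed vertex $o$ into $\Lambda$, where $|\partial\Lambda|/|\Lambda|$ is arbitrarily small. For fixed $x$, the transition kernel from $\psi o$ to $\psi x$ has finite range, and it is doubly stochastic by mass transport. So $\psi x$ is almost uniform on $\Lambda$. The mean $\bar\varrho$ of $\varrho$ on $\Lambda$ thus satisfies $\varepsilon\kappa\bar\varrho\sum_i\sqrt{|A_i|}\le o(1)$, and $m^*\to0$.
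\end{proof}

\begin{proof}[Proof of (c)]
We use a finite-volume version of the argument of Aizenman and Wehr \cite{AW}. Suppose that an equilibrium state has $\E m_x^1\ge m$ for all $x$. Let $F_\eta$ be $\beta^{-1}\ln Z$ in $\Lambda$, now with free boundary condition and with the extra energy $-\eta\sum_xm_x^1$, where $0\le\eta\le1$. Constants $K$ may depend on $k,\ell,p,\beta$, but not on $\Lambda$ or $\eta$.

A boundary condition changes $F_\eta$ by at most $K|\partial\Lambda|$. Jensen's inequality in the given state, and convexity in $\eta$, therefore give
\begin{equation}
\eta m|\Lambda|-K|\partial\Lambda|\le\E(F_\eta-F_0)\le\eta\sum_{x\in\Lambda}\E\langle m_x^1\rangle_\eta .\label{field}
\end{equation}
Put $\Psi=F_\eta-F_0$, $y_x=(p-1)^{-1}\sum_{\nu\ge2}\mathrm{sign}(h_x^1-h_x^\nu)$ and $\alpha_x=\E[\Psi y_x]$. By symmetry between the patterns, $\E y_x=0$ and $\alpha_x=\E[F_\eta y_x]$. We bound the mean of $\alpha_x$ from both sides.

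\emph{Lower bound.} Let $\xi'$ be $\xi$ with patterns $1$ and $\nu$ exchanged in module $x\in\Lambda$ only. Let $\pi_\mu$ be the Gibbs probability of $|a(x)|=\mu$. Take the configurations with a given label $a(x)=\omega$, and make $x$ and its neighbors exact. Then replace $\xi$ by $\xi'$ and $s_x$ by $\xi_x'^{\,\omega}$. Apply Lemma~\ref{module}, average the resulting lower bounds on $Z(\xi')$ over $\omega$, and use Jensen's inequality. This gives
\[
F_\eta(\xi')-F_\eta(\xi)\ge(\pi_1-\pi_\nu)(h_x^\nu-h_x^1)-CX_x(\xi')-C\sum_{z\in B(x,1)}X_z(\xi).
\]
Multiply by the indicator of $h_x^\nu>h_x^1$, take expectations, and average over $\nu$. The left side becomes $\alpha_x$, so
\[
\alpha_x\ge\E[\pi_1G]-o(\sqrt p),\qquad G=\frac1{p-1}\sum_{\nu\ge2}(h_x^\nu-h_x^1)_+ .
\]
The variables $h_x^\mu/\sqrt{p/2}$ are exchangeable. By the covariance computation in Lemma~\ref{rem}, any fixed number of them converge to independent standard normal variables. So $G/\sqrt p$ converges in law to a strictly positive variable. Also $\E\pi_1\ge\E\langle m_x^1\rangle_\eta-o(1)$. Hence for every $\gamma>0$ there is $c_\gamma>0$ such that, uniformly in $\Lambda$ and $\eta$,
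\begin{equation}
\alpha_x\ge c_\gamma\sqrt p\,\bigl(\E\langle m_x^1\rangle_\eta-\gamma-o(1)\bigr).\label{lower}
\end{equation}

\emph{Upper bound.} Fix the network. For a finite set $B$, delete the links across $\partial B$ and remove the field in $B$. This shows that $\Psi$ is within $K(|\partial B|+\eta|B|)$ of a function that does not depend on the patterns in $B$. In particular $\varphi_x=\E[\Psi y_x\mid(\xi_z)_{z\ne x}]$ is bounded by $K$. It has mean $\alpha_x$, and it vanishes for $x\notin\Lambda$.

Since $V(R)\asymp R^D$ with $D\le2$, there are arbitrarily large balls $B$ with $|\partial B|\le C\sqrt{|B|}$. Given large $T$ and $J$, choose radii $R_0<\dots<R_J$ of such balls with $\sqrt{V(R_i)}\ge T^2V(2R_{i-1})$. Put $\eta=V(R_J)^{-1/2}$.

Let $\varphi_x^i$ be the conditional expectation of $\varphi_x$ given the patterns in $B(x,2R_i)$. Martingale increments are orthogonal. So for some $i\ge1$, the numbers $\epsilon_x=\|\varphi_x^i-\varphi_x^{i-1}\|_2$ have mean at most $K/\sqrt J$ over $\Lambda$.

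Let $B=B(z,R_i)$. For $0\le t\le T/\sqrt{|B|}$ consider the probability density $Q_t=\prod_{x\in B}(1+ty_x)$. It satisfies $\|Q_t\|_2\le e^{T^2}$. It changes the law of the patterns in $B(x,2R_{i-1})$ by at most $tV(2R_{i-1})\le1/T$ in total variation. Therefore
\[
\frac d{dt}\E[\Psi Q_t]=\sum_{x\in B}\E[\varphi_x^iQ_t]\ge\sum_{x\in B}\bigl(\alpha_x-e^{T^2}\epsilon_x-K/T\bigr).
\]
On the other hand, $|\E[\Psi Q_t]-\E\Psi|\le K\sqrt{|B|}$. Integrating over $t$ gives $\sum_{x\in B}(\alpha_x-e^{T^2}\epsilon_x)\le K|B|/T$. Sum this over all centers $z$ whose ball meets $\Lambda$. If $|\partial\Lambda|/|\Lambda|$ is small enough, we obtain
\[
\frac1{|\Lambda|}\sum_{x\in\Lambda}\alpha_x\le\frac KT+\frac{Ke^{T^2}}{\sqrt J}.
\]

Choose $T$, and then $J$, so that the right side is at most $1$. Then choose $\Lambda$ so that, in addition, $K|\partial\Lambda|\le\eta|\Lambda|/k$ in (\ref{field}). With (\ref{lower}) this gives $c_\gamma\sqrt p\,(m-\gamma-o(1))\le1$. Since $p\to\infty$ and $\gamma$ is arbitrary, $m^*\to0$.
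\end{proof}

We now apply the theorem to particular skeletons. On $\mathbb Z^D$ with $D\ge3$, every finite set has $|\partial A|\ge2D|A|^{1-1/D}\ge2D\sqrt{|A|}$, and an edge bounds at most two disjoint sets. Hence $\kappa\ge D$, and the single vertices of a large box show that $\kappa=D$. The overlap thus drops from one to zero at $p_c\sim D^2\ell^2/(2\ln\ell)$. This is a quarter of the load at which a single module would leave the pattern on its own. The loss of memory is collective, because adjacent modules that both leave share the cost of the wall between them. For $D=3$ we have $g\approx1.516$, and Eq.~(\ref{law}) reads $p_c\approx0.287\,(d/\LL)^2/\ln(d/\LL)$.

On the regular tree of degree $\Delta\ge3$, we may take the sets in Eq.~(\ref{kappa}) to be connected. Charge each set with its boundary edges that point away from a fixed end of the tree. There are $(\Delta-2)|A|+1\ge(\Delta-1)\sqrt{|A|}$ of them, and the single vertices of a large subtree give equality in the limit. So $\kappa=\Delta-1$. Chains, the square lattice and periodic slabs of any fixed thickness have $\LL=\infty$ and fall under part (c). The square lattice has $\kappa=2$, so the failure there is not explained by the local instability used in part (b).

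In all of these networks $L_n\to1$ for every fixed $n$, since a short walk stays inside its module. The clustering coefficient, or any fixed finite list of loopiness coefficients, therefore has the same limit as in the fully connected network. Yet the equilibrium capacity ranges from bounded values up to nearly $k/\ln k$. The thesis of Ref.~\cite{ZC} that loops reduce performance thus holds here in the quantitative form (\ref{law}), but for permanent memory the relevant quantity is the sum over loops of all lengths.

Finally, we point out the limits of these results. They concern equilibrium and say nothing about the time needed to lose a memory above $p_c$. They do not cover $\ell$ of order $\sqrt k$ or larger, loads $p$ of order $k/\ln k$ or larger, or fixed temperature. On nonamenable skeletons we have shown only that nearly perfect retrieval ends at $p_c$, and a partial overlap may survive. Scale-free networks lack the symmetry used in the proposition. The sequence processing model of Ref.~\cite{ZC} has no energy function and would need a different method.

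\end{document}
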